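\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Monotone Boolean Functions, Influence and MaxCon:\\ A Short Proof of the $K$-Structure Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suter, Tennakoon, Zhang, Chin and Bab-Hadiashar found the exact influence of every data point in a Maximum Consensus (MaxCon) problem with $K$ ideal structures, and deduced that outliers have more influence than inliers. This paper proves their formula, for all $K$ at once, by one direct count. The proof uses no induction and no binomial identity.

We also treat overlapping (non-ideal) structures. The formula stated for that case needs an extra hypothesis, as a nine-point example shows. We prove a formula valid for arbitrary overlaps, and show that the ordering of influences needs no extra hypothesis.
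\end{abstract}

\tableofcontents

\section{Introduction}

Robust fitting by Maximum Consensus (MaxCon) asks for as many data points as possible that agree with one model, up to a given tolerance. A set of points that agrees with some model is called feasible. In line fitting, for example, a set is feasible when a slab of the prescribed width covers it. Every pair of points is then feasible, and the interesting objects are the maximal feasible sets with three or more points, called structures.

Suter et al.\ \cite{suter} viewed infeasibility as a Monotone Boolean Function of the chosen subset. They proposed to detect outliers by their influence \cite{odonnell}, which measures how often adding a point destroys feasibility. Their main theorem \cite[Theorem 3]{suter} gives every influence in closed form when the structures are ``ideal'', meaning that they have only trivial overlaps. The theorem reappears as Theorem 3.2 of Tennakoon et al.\ \cite{tennakoon}. Zhang et al.\ \cite{zhang} went on to study weighted influences, and influence is also the basis of a quantum approach to robust fitting \cite{chin}.

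The proof in \cite{suter} starts with one structure. It sorts the boundary edges of the cube by the number of inliers at an endpoint, counts them in all directions together, and divides by symmetry. The resulting sums are evaluated with the absorption identity, Vandermonde's convolution and Pascal's rule. An induction on the number of structures, with further convolutions, completes the argument.\footnote{Our comparison is with this proof. The proofs for \cite{tennakoon,zhang} are in supplementary material that we have not examined in full. We know of no shorter argument in the literature.}

We keep one idea from that proof, which is to separate the last trivially feasible level of the cube from the levels above it. The other steps can all be dropped. Fix the point whose influence is wanted, and sort the subsets by \emph{which structure contains them}. A non-trivial feasible set lies in only one structure, so it survives the addition of a point exactly when that structure contains the point. Each term of the formula is then the size of an explicit family of sets, and there is nothing left to simplify.

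For overlapping structures we borrow three ideas from the theory of voting, where the unnormalised influence is known as the Banzhaf score. Kirsch and Langner \cite{kirsch} compute this score by inclusion--exclusion over minimal winning coalitions. Our Theorem \ref{general} is the analogue for maximal feasible sets, with the trivial levels split off. Our Theorem \ref{order} combines a classical identity for the score (see Dubey and Shapley \cite{dubey}) with the comparison of two voters by exchanging them, which goes back to Isbell \cite{isbell}. Everything that we use is proved below.

\section{Outline}

Section \ref{setting} fixes the notation. Section \ref{ideal-section} proves the main theorem, and a reader who wants only that proof can stop there.

Section \ref{nonideal-section} corrects and proves the formula for overlapping structures. Section \ref{order-section} shows that the ordering of influences holds whatever the overlaps are. Section \ref{weighted-section} notes that the main proof also gives weighted influences.

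\section{Monotone Boolean Functions, Structures and Influence}

\subsection{The Boolean Cube and Influence}
\label{setting}

We identify the vertices of the Boolean Cube $\{0,1\}^N$ with the subsets of $[N]=\{1,\dots,N\}$, and abbreviate $X\cup\{i\}$ to $X+i$. As in \cite{suter}, $C_l^n$ is the number of $l$-element subsets of an $n$-element set. It is zero when $l>n$.

Throughout, $0\leqslant p<N$ is an integer, and $f:\{0,1\}^N\to\{0,1\}$ is a monotone (non-decreasing) function with $f(X)=0$ whenever $|X|\leqslant p$. In line fitting, $p=2$. A set $X$ is \emph{feasible} if $f(X)=0$, and \emph{large} if $|X|>p$.

The \emph{structures}, or upper zeros above level $p$, are the large feasible sets that are maximal under inclusion. We call them $A_1,\dots,A_K$ and put $k_r=|A_r|$. (In \cite{suter}, $A_r$ is written as a bit-string $x^{k_r}$.) The points of $A_r$ are its inliers, and all other points are its outliers. By monotonicity,
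\begin{equation}\label{feasible}
\text{a large set is feasible if and only if it lies in some structure.}
\end{equation}

\begin{definition}
A set $X\subseteq[N]\setminus\{i\}$ is \emph{pivotal} for $i$ if $X$ is feasible and $X+i$ is not. The \emph{influence} $\hat f(i)$ is $2^{-N}$ times the number of sets pivotal for $i$.
\end{definition}

Thus $2^N\hat f(i)$ counts the edges in direction $i$ along which $f$ changes. This is the normalisation of \cite{suter}. The probability that flipping bit $i$ changes $f$ is $2\hat f(i)$.

\subsection{Influence in the Ideal $K$-Structure Case}
\label{ideal-section}

\begin{definition}
The function $f$ is \emph{ideal} if no large set lies in two different structures.
\end{definition}

In the language of \cite{suter}, the sub-cubes beneath distinct upper zeros do not meet above level $p$. Two structures may still share up to $p$ points.

\begin{theorem}[{\cite[Theorem 3]{suter}}]\label{main}
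If $f$ is ideal, then for every point $i$,
\begin{equation}\label{main-eq}
2^N\hat f(i)=C_p^{N-1}-\sum_{r:\,i\in A_r}C_p^{k_r-1}+\sum_{r:\,i\notin A_r}\ \sum_{l=p+1}^{k_r}C_l^{k_r}.
\end{equation}
\end{theorem}

\begin{proof}
We count the pivotal sets $X\subseteq[N]\setminus\{i\}$. If $|X|<p$, then $X+i$ is feasible, so $X$ is not pivotal.

The $C_p^{N-1}$ sets with $|X|=p$ are all feasible. Such a set is pivotal unless the large set $X+i$ lies in a structure. Each $A_r$ containing $i$ rules out $C_p^{k_r-1}$ sets in this way, and no set is ruled out twice, since $f$ is ideal. This gives the first two terms.

A feasible set with $|X|>p$ lies in exactly one structure $A_r$, so no other structure can contain $X+i$. Hence $X$ is pivotal exactly when $i\notin A_r$. Each structure that misses $i$ therefore contributes all of its large subsets, and the others contribute none. This gives the last term.
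\end{proof}

The right side of \eqref{main-eq} depends only on the membership string $j_1\cdots j_K$ of $i$, where $j_r=1$ if $i\in A_r$ and $j_r=0$ otherwise. It is the quantity written $2^N\hat f(\mathcal S_{j_1\cdots j_K})$ in \cite{suter}, where $\mathcal S_x$ is the class of points with membership string $x$. The cases $K=1$ and $K=2$ are Theorems 1 and 2 of that paper.

\begin{corollary}
Let $f$ be ideal, and let $\mathcal S_x$ and $\mathcal S_y$ be non-empty. If $x>y$ in the coordinatewise order, then $\hat f(\mathcal S_x)<\hat f(\mathcal S_y)$.
\end{corollary}

\begin{proof}
Since $k_r>p$, changing $j_r$ from $0$ to $1$ replaces a positive term of \eqref{main-eq} by a negative one.
\end{proof}

\begin{example}
Example 3 of \cite{suter} has $N=8$, $p=2$ and structures $\{1,4,6\}$, $\{1,2,3,4\}$, $\{2,4,5,6,8\}$. Take $i=1$. Of the $21$ pairs avoiding $1$, all are pivotal except $\{4,6\}$ and the three pairs in $\{2,3,4\}$. The other pivotal sets are the $16$ large subsets of the third structure. So $2^8\hat f(1)=21-4+16=33$, as reported there.
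\end{example}

\subsection{Influence in the Non-Ideal Case}
\label{nonideal-section}

We now let the structures overlap arbitrarily. It helps to name the contribution that one set makes to \eqref{main-eq}.

\begin{definition}
For $A\subseteq[N]$, let
\[
w_i(A)=\begin{cases}
-C_p^{|A|-1}, & i\in A,\\[2pt]
\sum_{l=p+1}^{|A|}C_l^{|A|}, & i\notin A.
\end{cases}
\]
For $R\subseteq[K]$, let $A_R=\bigcap_{r\in R}A_r$, with $A_\emptyset=[N]$.
\end{definition}

Note that $w_i(A)=0$ unless $A$ is large.

\begin{theorem}\label{general}
Whether or not $f$ is ideal, every point $i$ satisfies
\begin{equation}\label{general-eq}
2^N\hat f(i)=C_p^{N-1}+\sum_{\emptyset\neq R\subseteq[K]}(-1)^{|R|+1}\,w_i(A_R).
\end{equation}
\end{theorem}

\begin{proof}
Let $g_A$ be the indicator function of the large subsets of $A$. By \eqref{feasible},
\begin{equation}\label{expand}
f(X)=\mathbf 1[\,|X|>p\,]\prod_{r=1}^K\bigl(1-\mathbf 1[X\subseteq A_r]\bigr)=\sum_{R\subseteq[K]}(-1)^{|R|}g_{A_R}(X).
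\end{equation}
Consider the linear map $Dg=\sum_{X\not\ni i}\bigl(g(X+i)-g(X)\bigr)$. By monotonicity, $Df=2^N\hat f(i)$. If $i\in A$, the non-zero terms of $Dg_A$ are a $+1$ for each $p$-element subset of $A\setminus\{i\}$. If $i\notin A$, they are a $-1$ for each large subset of $A$. So $Dg_A=-w_i(A)$. Applying $D$ to \eqref{expand} gives \eqref{general-eq}, with $R=\emptyset$ supplying $C_p^{N-1}$.
\end{proof}

The large pairwise intersections $A_r\cap A_s$ are called \emph{pseudo upper zeros} in \cite{suter}. In our notation, Theorem 4 of that paper asserts that
\begin{equation}\label{pairs}
2^N\hat f(i)=C_p^{N-1}+\sum_{r=1}^K w_i(A_r)-\sum_{t=1}^M w_i(P_t),
\end{equation}
where $P_1,\dots,P_M$ are the pseudo upper zeros. If these are listed once for each pair that produces them, this is \eqref{general-eq} cut off after $|R|=2$.

\begin{corollary}\label{pairs-cor}
If no three structures share more than $p$ points, then \eqref{pairs} holds for every $i$. In particular it always holds for $K=2$, which is \cite[Theorem 5]{suter}.
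\end{corollary}

\begin{proof}
The terms of \eqref{general-eq} with $|R|\geqslant3$ vanish. Also, two different pairs cannot produce the same pseudo upper zero, since it would lie in three structures. So the terms with $|R|=2$ give the last sum in \eqref{pairs}.
\end{proof}

Without this hypothesis \eqref{pairs} can fail, whether or not repeated pseudo upper zeros are listed separately.

\begin{example}\label{counter}
Take $N=9$, $p=2$ and
\[
A_1=\{1,2,3,4\},\qquad A_2=\{1,2,3,5,6\},\qquad A_3=\{1,2,3,7,8,9\}.
\]
One may picture three lines through a tight cluster $\{1,2,3\}$. Point $1$ lies in every structure, so no large set is pivotal for it. A pair is pivotal exactly when it meets two of the groups $\{4\}$, $\{5,6\}$, $\{7,8,9\}$. Hence $2^9\hat f(1)=1\cdot2+1\cdot3+2\cdot3=11$.

Every pairwise intersection is $\{1,2,3\}$, so the right side of \eqref{pairs} is $28-(3+6+10)+M=9+M$. This is $10$ if the intersection is listed once, and $12$ if it is listed three times. Formula \eqref{general-eq} gives the correct value $9+3-1=11$.
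\end{example}

With one pseudo upper zero listed per pair, the hypothesis of Corollary \ref{pairs-cor} is in fact necessary as soon as some point $i$ is an outlier to every structure. For that point, $w_i(A_R)$ counts the large subsets of $A_R$ whenever $R\neq\emptyset$. A large set lying in exactly $m\geqslant1$ structures is therefore counted once in \eqref{general-eq}, but $m-C_2^m=1-C_2^{m-1}$ times in \eqref{pairs}. So the right side of \eqref{pairs} is too small if any large set has $m\geqslant3$.

\subsection{Outliers Have Larger Influence, Whatever the Overlaps}
\label{order-section}

In \cite{suter}, the ordering of influences in the non-ideal case is deduced from \eqref{pairs}. It remains true in spite of Example \ref{counter}, and it can be proved without a closed formula.

\begin{theorem}\label{order}
Whether or not $f$ is ideal, $\hat f(i)<\hat f(j)$ in each of the following cases.
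\begin{enumerate}
\item[(a)] Every structure containing $j$ contains $i$, and some structure $A$ contains $i$ but not $j$.
\item[(b)] The point $j$ lies in exactly one structure, and $i$ lies in a structure of greater size.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that there are $F$ feasible sets, of which $F_i$ contain $i$. Then $F-F_i$ feasible sets avoid $i$, and exactly $F_i$ of these stay feasible when $i$ is added. So
\[
2^N\hat f(i)=F-2F_i .
\]
The sets of size at most $p$ contribute equally to $F_i$ and $F_j$. It is therefore enough to show that $i$ lies in more large feasible sets than $j$ does.

(a) A large feasible set containing $j$ lies in a structure containing both $i$ and $j$. Exchanging the labels $i$ and $j$ keeps it inside that structure. This maps the large feasible sets containing $j$ injectively to those containing $i$. The image omits $A$, because $A$ is maximal and so lies in no structure containing $j$.

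(b) Let the two structures have sizes $k'<k$. Then $j$ lies in exactly $\sum_{l\geqslant p}C_l^{k'-1}$ large feasible sets. The point $i$ lies in at least $\sum_{l\geqslant p}C_l^{k-1}$ of them, which is more.
\end{proof}

Part (a) contains the non-ideal ordering stated in \cite{suter}. There the membership string has $M$ extra bits, one for each pseudo upper zero. These are determined by the first $K$ bits. So if the extended strings of two points satisfy $x>y$, then so do their first $K$ bits, and (a) applies.

\subsection{$q$-Weighted Influence}
\label{weighted-section}

Suppose that each point is selected independently with probability $q$, as in \cite{suter,zhang}. The probability that flipping bit $i$ changes $f$ is the sum of $\lambda_{|X|}$ over the sets $X$ pivotal for $i$, where $\lambda_l=q^l(1-q)^{N-1-l}$. The proof of Theorem \ref{main} lists these sets by size. For ideal $f$, the probability is therefore
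\[
\lambda_p\Bigl(C_p^{N-1}-\sum_{r:\,i\in A_r}C_p^{k_r-1}\Bigr)+\sum_{r:\,i\notin A_r}\ \sum_{l=p+1}^{k_r}\lambda_l\,C_l^{k_r}.
\]
Thus the weighted ideal case needs no separate argument. The same is true for any other weights that depend only on the level.

\section{Conclusion}

The influence formula of Suter et al.\ comes from one fact: in the ideal case, a large feasible set determines its structure. In summary:
\begin{enumerate}
\item The ideal $K$-structure formula follows, in full generality, from a direct count of pivotal sets.
\item For overlapping structures, the same terms combine by inclusion--exclusion. Pairwise intersections suffice when no three structures share more than $p$ points, but not in general.
\item The ordering of influences by structure membership holds for all overlaps.
\end{enumerate}
These statements concern exact influences. How well sampled estimates preserve the ordering is a separate question, which we have not addressed.

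\end{document}
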